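# Exponential Growth Characterizes the Homogeneous Manifolds in Which Neural Networks Can Represent All Latent Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which homogeneous Riemannian manifolds can replace hyperbolic space as the latent space for tree-structured data. If the manifold has exponential volume growth then, for every $\lambda>1$, a ReLU network with values in it embeds any finite weighted tree with distortion at most $\lambda$. No curvature assumption is needed, the size of the network does not depend on $\lambda$, and the embedding uses a scale of optimal order. In every other homogeneous manifold the worst-case distortion is polynomial in the size of the tree. The embedding theorem also holds in Cayley graphs of non-amenable groups, and of solvable or linear groups of exponential growth. Without any symmetry, every geodesic space of bounded geometry with growth $\exp(r^{1-o(1)})$ contains all finite trees with distortion $2+\varepsilon$, and this growth threshold is optimal. In particular, no finitely generated group of exponential growth embeds quasi-isometrically into Hilbert space. This proves the exponential-growth case of a conjecture of Cornulier, Tessera and Valette.

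**Keywords:** Representation Learning, Metric Embeddings, Trees, Homogeneous Spaces, Volume Growth.

**MSC (2020):** 68T07, 30L05, 53C30, 20F65, 05C05.

## 1 Introduction

Taxonomies, phylogenies and many other datasets are organized by trees, and a useful representation of such data should preserve distances in the tree. Euclidean space does this badly. In a fixed dimension the distortion can be polynomial in the number of leaves (Gupta, 2000), and it is unbounded even in infinite dimension (Bourgain, 1986). In the hyperbolic plane, by contrast, every finite weighted tree embeds with distortion arbitrarily close to $1$ (Sarkar, 2011; Sala et al., 2018).

This contrast led to hyperbolic embeddings (Nickel and Kiela, 2017) and to hyperbolic neural networks, or HNNs (Ganea et al., 2018). Kratsios, Hong and Sáez de Ocáriz Borde (2023) turned it into a separation between architectures. They showed that HNNs represent every latent tree almost isometrically, with a size independent of the accuracy, while Euclidean multi-layer perceptrons (MLPs) cannot. Other latent geometries are also in use, including products of space forms (Gu et al., 2019) and symmetric spaces (López et al., 2021). This raises the question of which property of a geometry is responsible for the separation.

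The usual answer is volume growth: balls grow exponentially in trees and in hyperbolic space, and polynomially in Euclidean space (Nickel and Kiela, 2017; Alvarado, 2026). Counting volume explains why Euclidean space fails, but it does not produce an embedding. The constructions cited above rely on negative curvature, as do those of Dyubina and Polterovich (2001) and Putinar and Vishwakarma (2026).

The closest results without curvature assumptions come from geometric group theory. Benjamini and Schramm (1997) found a bi-Lipschitz binary tree in every bounded-degree graph with positive Cheeger constant. Cornulier and Tessera (2008) found one in connected Lie groups and in finitely generated solvable groups, whenever they have exponential growth. In both cases the distortion is a constant depending on the space. No general principle reduces such a constant to $1$: Mendel and Naor (2013) constructed metric spaces that contain all binary trees with bounded distortion, but not almost isometrically.

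In this paper we show that volume growth is the exact criterion among homogeneous manifolds. Networks with values in such a manifold represent all trees almost isometrically if and only if its volume grows exponentially. Otherwise some trees suffer polynomial distortion, so there is no intermediate behaviour.

We then remove the symmetry assumption. Every bounded-degree graph of exponential growth contains all finite trees with distortion $2+\varepsilon$. So does every complete manifold of exponential growth with Ricci curvature bounded below. To our knowledge, even a bound depending on the space was not known for Cayley graphs of arbitrary groups of exponential growth.

**Outline.** Section 2 describes the latent spaces and the network model, and Section 3 the representation problem. Section 4 states the lower bound, the upper bound, and the extensions beyond homogeneous manifolds. Section 5 contains the proofs, and Section 6 concludes.

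## 2 The Manifold-Valued Neural Network Model

### 2.1 The Geometry of the Latent Spaces

A metric space is *geodesic* if any two points are joined by a path whose length is their distance. It is *proper* if its closed balls are compact. We regard a connected graph as a geodesic space with edges of length one.

Let $G$ be a locally compact group. A *$G$-space* is a proper geodesic space $(X,d_X)$ on which $G$ acts continuously, properly and cocompactly by isometries. Fix $o\in X$ and $D\ge 0$ such that every point is within distance $D$ of the orbit $Go$. Write
$$|g|=d_X(o,go),\qquad G_r=\{g\in G:|g|\le r\},\qquad S=G_{2D+1}.$$
Then $|g^{-1}|=|g|$ and $|gh|\le|g|+|h|$. For $r>0$, the set $G_r$ is a compact neighbourhood of the identity $e$.

Given $g\in G$ and an integer $k\geq1$, cut a geodesic from $o$ to $go$ into $k$ equal parts and move the cut points to the orbit. This gives $e=g_0,g_1,\dots,g_k=g$ with
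$$|g_{i-1}^{-1}g_i|\le |g|/k+2D,\qquad |g_i|+|g_i^{-1}g|\le|g|+2D.\tag{1}$$
In particular $G_r\subseteq S^{\lfloor r\rfloor+1}$. Let $\mathsf v(r)$ be the left Haar measure of $G_r$. By compactness $S^2\subseteq \Lambda S$ for a finite set $\Lambda$. Hence $S^{k}\subseteq\Lambda^{k-1}S$, and
$$\mathsf v(r)\le Ce^{Cr}\tag{2}$$
for some constant $C$. We say that $G$ and $X$ have *exponential growth* if $\liminf_{r\to\infty} r^{-1}\log\mathsf v(r)>0$.

A *homogeneous manifold* is a connected Riemannian manifold $M$, of dimension $d\geq 1$, whose isometry group is transitive. It is complete. The identity component $G$ of its isometry group is a Lie group, $M$ is a $G$-space, and $\mathsf v(r)$ is proportional to the volume of a ball of radius $r$.

We use three classical facts.

**(F1)** (Guivarc'h, 1973; Jenkins, 1973.) Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. If all eigenvalues of all the operators $\operatorname{ad}Y$, $Y\in\mathfrak g$, are purely imaginary, then $\mathsf v(r)\asymp r^q$ on $[1,\infty)$ for some integer $q\geq0$. We call this *polynomial growth of degree $q$*. Otherwise $G$ has exponential growth.

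**(F2)** (Berg and Christensen, 1974.) Let $\pi$ be the left regular representation of $G$ on $L^2(G)$, and put $\pi(\mu)=\int\pi(g)\,d\mu(g)$. Then $G$ is non-amenable if and only if $\|\pi(\mu)\|<1$ for some compactly supported probability measure $\mu$.

**(F3)** (See Paterson, 1988, Chapter 3.) A connected Lie group is amenable if and only if its quotient by its solvable radical is compact.

For spaces without symmetry we measure growth by packing. Let $\operatorname{pack}(r)$ be the supremum of the sizes of the $1$-separated subsets of closed balls of radius $r$. A geodesic space $X$ has *bounded geometry* if $\operatorname{pack}(r)<\infty$ for all $r$. Its *growth exponent* is
$$\gamma(X)=\inf\{a\geq 0:\ \log\operatorname{pack}(r)=O(r^a)\text{ as }r\to\infty\}\in[0,1].$$
Connected graphs of bounded degree have bounded geometry. So do complete connected manifolds with Ricci curvature bounded below, by the Bishop–Gromov inequality. In both cases exponential volume growth implies $\gamma(X)=1$.

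### 2.2 The Neural Network Model

Let $M$ be a complete connected Riemannian manifold of dimension $d$. Fix $o\in M$ and identify $T_oM$ with $\mathbb R^d$. We use the exponential map as a readout, as in Kratsios and Papon (2022).

**Definition 2.1 ($M$-Valued Networks).** An *$M$-valued network* is a map $f=\exp_o\circ\tilde f$, where $\tilde f:\mathbb R^n\to\mathbb R^d$ is a ReLU MLP. Its layers and trainable parameters are those of $\tilde f$.

For $M=\mathbb R^d$ this is an MLP. For $M=\mathbb H^d$ it is an HNN whose hyperbolic biases all lie at the origin. Outputs are compared in the metric $d_M/\sigma$, where $\sigma>0$ is a trainable *scale*. In hyperbolic space, choosing $\sigma$ amounts to choosing the curvature $-\sigma^2$.

## 3 Representation Learning with Latent Trees

### 3.1 Latent Tree Structures

Let $V\subset\mathbb R^n$ have $N\geq2$ points. A *latent tree structure* on $V$ is a tree $\mathcal T$ with vertex set $V$ and positive edge weights. We write $d_{\mathcal T}$ for its path metric, $w_{\min}$ for its least weight, and $\Delta\geq2$ for an upper bound on its degrees.

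The infinite binary tree $\mathbb B$ consists of the finite words in $\{0,1\}$. Each word is joined by a unit edge to its two one-letter extensions. The words of length at most $H$ form the complete binary tree $\mathbb B_H$.

### 3.2 Representations as Embeddings

The *distortion* $\operatorname{dist}(f)$ of a map $f:V\to X$ is the least ratio $\beta/\alpha$ such that
$$\alpha\, d_{\mathcal T}(u,v)\le d_X(f(u),f(v))\le\beta\, d_{\mathcal T}(u,v)\qquad\text{for all }u,v\in V.$$
It is infinite if $f$ is not injective. We call $f$ a *$\lambda$-embedding at scale $\sigma$* if
$$\frac1\lambda\, d_{\mathcal T}(u,v)\le \frac{d_X(f(u),f(v))}{\sigma}\le d_{\mathcal T}(u,v)\qquad\text{for all }u,v\in V.$$
The same terms apply to infinite trees.

**Definition 3.1 (Tree-Universal Spaces).** A metric space $X$ is *tree-universal* if, for every $\lambda>1$, there is a $\lambda$-embedding of $\mathbb B$ into $X$ at some scale.

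By Lemma 5.2 below, a tree-universal space contains every finite weighted tree with distortion arbitrarily close to $1$.

## 4 Graph Representation Learning Results

### 4.1 Lower Bounds on Distortion Under Polynomial Growth

The negative half of the classification is the standard volume argument.

**Theorem 4.1 (Polynomial Growth Forces Polynomial Distortion).** *Let $M$ be a homogeneous manifold of dimension $d$ with polynomial growth of degree $q$, and let $Q=\max\{d,q\}$. There is $c>0$ such that, for all $L\ge2$:*

1. *every map from the unweighted star with $L$ leaves into $M$ has distortion at least $cL^{1/Q}$;*
2. *every map from a complete binary tree with $L$ leaves into $M$ has distortion at least $cL^{1/Q}/\log_2L$.*

A bound of this kind, including the Euclidean one in Kratsios et al. (2023), must be read as a statement about the worst tree with $L$ leaves. A comb with any number of teeth embeds in the plane with distortion $3$.

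### 4.2 Upper Bounds Under Exponential Growth

By (F1), the next theorem covers all remaining homogeneous manifolds.

**Theorem 4.2 (Exponential Growth Suffices to Represent All Latent Trees).** *Let $M$ be a homogeneous manifold of exponential growth and let $\lambda>1$. There is $C_{M,\lambda}>0$ with the following property. For every latent tree structure $\mathcal T$ on an $N$-point set $V\subset\mathbb R^n$, and every*
$$\sigma\ \geq\ C_{M,\lambda}\,\frac{\log\Delta}{w_{\min}},$$
*some $M$-valued network restricts to a $\lambda$-embedding of $(V,d_{\mathcal T})$ at scale $\sigma$. Its size is bounded in Table 1 and does not depend on $\lambda$.*

| Complexity | Upper bound |
|---|---|
| Hidden layers | $1$ |
| Hidden neurons | $N-1$ |
| Trainable parameters | $(n+d+1)N$ |

*Table 1: Size of the network in Theorem 4.2.*

The scale does not depend on the number of vertices or on the depth of the tree. Its order $\log\Delta/w_{\min}$ is optimal, as we check in Section 5.1.

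**Corollary 4.3 (Classification of Homogeneous Latent Spaces).** *For a homogeneous manifold $M$, the following are equivalent.*

1. *$M$ has exponential volume growth.*
2. *$M$-valued networks represent every latent tree with distortion arbitrarily close to $1$.*
3. *The unweighted trees on $N$ vertices embed into $M$ with distortion $N^{o(1)}$.*

Symmetric spaces of non-compact type contain totally geodesic hyperbolic planes, so for them the embeddings already follow from Sarkar (2011). Theorem 4.2 needs no such plane. It applies, for example, to every left-invariant metric on $\mathrm{SL}_k(\mathbb R)$ with $k\geq2$, and to every left-invariant metric on the amenable group $\mathrm{Sol}$. The Heisenberg group falls under Theorem 4.1, although its scalar curvature is negative.

### 4.3 Beyond Homogeneous Manifolds

Theorem 4.2 follows from a statement that also covers invariant Finsler metrics, Cayley graphs, and regular covers of compact manifolds.

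**Theorem 4.4 (Almost Isometric Trees From Group Actions).** *A $G$-space is tree-universal in each of the following cases:*

- *(a) $G$ is non-amenable;*
- *(b) $G$ is a connected Lie group of exponential growth;*
- *(c) $G$ is a discrete, finitely generated, virtually solvable group of exponential growth.*

A finitely generated linear group is virtually solvable or contains a non-abelian free group (Tits, 1972). Hence every Cayley graph of such a group of exponential growth is tree-universal.

If we accept a factor of $2$, no group is needed.

**Theorem 4.5 (Growth Alone Forces All Finite Trees).**

1. *Let $X$ be a geodesic space of bounded geometry with $\gamma(X)=1$, and let $\lambda>2$. Every finite weighted tree has $\lambda$-embeddings into $X$ at arbitrarily large scales.*
2. *For every $a<1$ there is a geodesic space $X$ of bounded geometry, with $\gamma(X)>a$, into which the trees $\mathbb B_H$ do not embed with uniformly bounded distortion.*

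When $X$ is a complete Riemannian manifold, Lemma 5.1 implements the embeddings in part 1 by networks of the size given in Table 1.

A map $\Phi:X\to Y$ is a *quasi-isometric embedding* if, for some $A\geq1$ and all $x,y\in X$,
$$A^{-1}d_X(x,y)-A\le d_Y(\Phi(x),\Phi(y))\le A\,d_X(x,y)+A.$$

**Corollary 4.6 (Exponential Growth Is Never Euclidean).** *A geodesic space of bounded geometry with $\gamma(X)=1$ has no quasi-isometric embedding into a uniformly convex Banach space. In particular, if a finitely generated group embeds quasi-isometrically into Hilbert space, then its balls have size $\exp(O(r^a))$ for some $a<1$.*

Cornulier, Tessera and Valette (2007) conjectured that such a group must be virtually abelian. The known cases include non-amenable groups (Benjamini and Schramm, 1997, with Bourgain, 1986) and solvable groups (Cornulier and Tessera, 2008). Corollary 4.6 proves the conjecture for all groups of exponential growth.

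## 5 Theoretical Analysis

We first prove the lower bound. We then deduce Theorems 4.2 and 4.4 from five lemmata, which are proved in Section 5.3. Section 5.4 proves Theorem 4.5 and uses only Lemma 5.2.

The three constructions share one device. Each works at a scale where a subadditive or superadditive quantity is nearly linear, so that a shortcut between two branches would violate the optimal rate. Self-improvement arguments of this type go back to James (1964), and Matoušek (1999) used one for tree embeddings.

### 5.1 Proof of the Lower Bound

**Proof of Theorem 4.1.** We have $\mathsf v(r)\asymp r^d$ on $(0,1]$ and $\mathsf v(r)\asymp r^q$ on $[1,\infty)$. Hence $\mathsf v(R)/\mathsf v(r)\le C(R/r)^Q$ whenever $0<r\le R$.

In both trees the leaves are at mutual distance at least $2$. They are at distance $H$ from the root, where $H=1$ for the star and $H=\log_2L$ for the binary tree. Let $f$ be injective with constants $\alpha\le\beta$. The open balls of radius $\alpha$ around the images of the leaves are disjoint, and they lie in one ball of radius $2\beta H$. Therefore
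$$L\le \frac{\mathsf v(2\beta H)}{\mathsf v(\alpha)}\le C\Big(\frac{2\beta H}{\alpha}\Big)^Q.\tag{3}$$
Both claims follow. ∎

The first inequality in (3) holds in every homogeneous manifold. Apply it to a $\lambda$-embedding at scale $\sigma$ of the star with $\Delta$ edges of weight $w$. With (2), it gives
$$\Delta\le\frac{\mathsf v(2\sigma w)}{\mathsf v(\sigma w/\lambda)}\le C_\lambda e^{2C\sigma w}.$$
So $\sigma=\Omega(\log\Delta/w)$ as $\Delta\to\infty$, and the scale in Theorem 4.2 has optimal order.

### 5.2 Proof of Theorems 4.2 and 4.4

**Step 1 – Memorizing an Embedding.** The first lemma is standard interpolation.

**Lemma 5.1 (Memorization).** *Let $M$ be a complete connected Riemannian manifold of dimension $d$, and let $V\subset\mathbb R^n$ have $N\geq2$ points. Every map $f^\star:V\to M$ is the restriction of an $M$-valued network of the size given in Table 1.*

**Step 2 – Reducing to the Binary Tree.**

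**Lemma 5.2 (Binary Coding).** *Let $0<\varepsilon<1$ and $c=\lceil\log_2\Delta\rceil$. A finite weighted tree with degrees at most $\Delta$ has a $(1-\varepsilon)^{-1}$-embedding into $\mathbb B$ at every scale $t\geq(2c+1)/(\varepsilon w_{\min})$.*

**Step 3 – Embedding the Binary Tree Almost Isometrically.** For non-amenable groups we use a random construction.

**Lemma 5.3 (Non-Amenable Groups).** *If $G$ is non-amenable, then every $G$-space is tree-universal.*

For amenable groups we use an auxiliary action. Let $E$ be a finite-dimensional normed space over $\mathbb R$ or another local field. Call a continuous affine action of $G$ on $E$ *dilating* if some element acts as a non-zero translation, and there is a non-zero continuous homomorphism $\chi:G\to\mathbb R$ with
$$\|g\cdot x-g\cdot y\|=e^{\chi(g)}\|x-y\|\qquad\text{for all }g\in G\text{ and }x,y\in E.$$

**Lemma 5.4 (Groups With a Dilating Action).** *If $G$ has a dilating action, then every $G$-space is tree-universal.*

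**Lemma 5.5 (Existence of Dilating Actions).** *An amenable connected Lie group of exponential growth has a dilating action. A finitely generated virtually solvable group of exponential growth has a finite-index subgroup with a dilating action.*

The reduction to affine actions, and the use of two contractions to generate a tree, follow Cornulier and Tessera (2008). The new points in Lemma 5.4 are the choice of an extremal contraction and inequality (7). Together they bring the distortion down to $1+\varepsilon$.

**Proof of Theorem 4.4.** Case (a) is Lemma 5.3. In case (b) we may therefore assume that $G$ is amenable, and apply Lemmas 5.5 and 5.4. The same two lemmata give case (c), because a finite-index subgroup still acts properly and cocompactly. ∎

**Proof of Theorem 4.2.** Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{-2}\le\lambda$. By Theorem 4.4(b), there is a $(1-\varepsilon)^{-1}$-embedding $\mathbb B\to M$ at a scale $s$ depending only on $M$ and $\lambda$. For a suitable $C_{M,\lambda}$, the hypothesis on $\sigma$ lets us apply Lemma 5.2 with $t=\sigma/s$. The composition $V\to\mathbb B\to M$ is a $\lambda$-embedding at scale $\sigma$, and Lemma 5.1 implements it. ∎

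**Proof of Corollary 4.3.** Theorem 4.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Fact (F1) and Theorem 4.1 give $3\Rightarrow1$. ∎

### 5.3 Details on the Proof of the Upper Bound

**Proof of Lemma 5.1.** By the Hopf–Rinow theorem, $\exp_o$ is onto. Choose $a\in\mathbb R^n$ and an enumeration $v_1,\dots,v_N$ of $V$ such that $t_i=\langle a,v_i\rangle$ is strictly increasing. Choose $y_i\in\mathbb R^d$ with $\exp_o(y_i)=f^\star(v_i)$, and set
$$\tilde f(x)=y_1+\sum_{i=1}^{N-1}c_i\operatorname{ReLU}(\langle a,x\rangle-t_i).$$
Then $\tilde f(v_1)=y_1$. The equations $\tilde f(v_{i+1})=y_{i+1}$ form a triangular system in $c_1,\dots,c_{N-1}\in\mathbb R^d$. Its diagonal entries $t_{i+1}-t_i$ are non-zero, so it has a solution. The network has $(N-1)(n+1)+dN$ parameters. ∎

**Proof of Lemma 5.2.** Root the tree. Give the edges from each vertex to its children distinct binary codes of length $c$. Pad the code of an edge of weight $w$ with zeros, up to length $\lfloor tw\rfloor\geq c$. Let $\iota(v)$ be the concatenation of the padded codes on the path from the root to $v$.

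Suppose the path from $u$ to $v\neq u$ has $k$ edges. The total length of their padded codes lies between $t\,d_{\mathcal T}(u,v)-k$ and $t\,d_{\mathcal T}(u,v)$. The distance from $\iota(u)$ to $\iota(v)$ is this total, reduced by at most $2c$ at the highest vertex of the path. Hence
$$t\,d_{\mathcal T}(u,v)-(2c+1)k\le d_{\mathbb B}(\iota(u),\iota(v))\le t\,d_{\mathcal T}(u,v).$$
The claim follows because $k\le d_{\mathcal T}(u,v)/w_{\min}$. ∎

**Proof of Lemma 5.3.**

**Overview:** *We run a tree-indexed random walk on $G$, as in Benjamini and Peres (1994). We choose a step distribution whose operator norm is almost as small as its step length allows. This makes shortcuts exponentially unlikely, and the Lovász local lemma excludes all of them at once.*

*Step 1 – An Extremal Step Distribution.* For a finite positive measure $\nu$ on $G$, write $\|\nu\|=\|\pi(\nu)\|$, and let $\check\nu$ be the image of $\nu$ under inversion. The representation $\pi$ is unitary and preserves non-negative functions. Therefore
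$$\|\nu*\nu'\|\le\|\nu\|\,\|\nu'\|,\qquad\|\check\nu\|=\|\nu\|,\qquad \nu\le\nu'\ \Rightarrow\ \|\nu\|\le\|\nu'\|.\tag{4}$$
For $r>0$ define
$$\phi(r)=\sup\{-\log\|\mu\|:\ \mu\text{ is a probability measure supported in }G_r\}.$$
This function is non-negative and non-decreasing. It is superadditive by (4), since $G_rG_{r'}\subseteq G_{r+r'}$. By (F2) it is not identically zero.

If $\mu$ is a probability measure supported in $G_r$, then $\langle\pi(\mu)\mathbf 1_{G_1},\mathbf 1_{G_{r+1}}\rangle=\mathsf v(1)$. Hence $\|\mu\|^2\geq\mathsf v(1)/\mathsf v(r+1)$, and (2) gives $\phi(r)=O(r+1)$. By Fekete's lemma,
$$\theta:=\lim_{r\to\infty}\frac{\phi(r)}r=\sup_{r>0}\frac{\phi(r)}r\in(0,\infty).$$

Let $\nu$ be any probability measure with $\nu(G_\rho)>0$. Its normalized restriction to $G_\rho$ has norm at least $e^{-\theta\rho}$. Monotonicity in (4) then gives
$$\nu(G_\rho)\le e^{\theta\rho}\,\|\nu\|\qquad(\rho>0).\tag{5}$$
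This is trivially true when $\nu(G_\rho)=0$ as well.

Fix $0<\delta<1/2$. Choose $s$ so large that $\phi(s)>(1-\delta)\theta s$ and $e^{-\delta\theta s}\le1/16$. Then choose a probability measure $\mu$ on $G_s$ with $\|\mu\|\le e^{-(1-\delta)\theta s}$.

*Step 2 – Shortcuts Are Unlikely.* Label the edges of $\mathbb B_H$ by independent samples from $\mu$. Let $F(u)$ be the product of the labels on the path from the root to $u$, in that order, and put $f(u)=F(u)o$. Adjacent vertices have images at distance at most $s$.

Let $P$ be a path with $k\geq1$ edges and endpoints $u,v$. The law $\nu$ of $F(u)^{-1}F(v)$ is a convolution of $k$ factors, each equal to $\mu$ or $\check\mu$. So $\|\nu\|\le e^{-(1-\delta)\theta sk}$. Let $A_P$ be the event that $d_X(f(u),f(v))\le(1-2\delta)sk$. By (5),
$$\Pr(A_P)\le e^{(1-2\delta)\theta sk-(1-\delta)\theta sk}=e^{-\delta\theta sk}\le16^{-k}.$$

*Step 3 – Excluding All Shortcuts.* We apply the local lemma to paths, as in Alon et al. (2002). Write $P'\sim P$ if the two paths share an edge. The event $A_P$ is independent of the family of events $A_{P'}$ with $P'\not\sim P$. Suppose that numbers $x_P\in(0,1)$ satisfy
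$$\Pr(A_P)\le x_P\prod_{P'\sim P}(1-x_{P'})\qquad\text{for every }P.$$
The local lemma (Alon and Spencer, 2016, Lemma 5.1.1) then states that, with positive probability, no $A_P$ occurs.

Take $x_P=8^{-k}$ for a path with $k$ edges. At most $j2^{j-1}$ paths with $j$ edges contain a given edge. So the numbers $x_{P'}$ of the paths through that edge sum to at most $\sum_{j\ge1} j2^{j-1}8^{-j}=2/9$. The right-hand side above is therefore at least $8^{-k}(7/9)^k\geq16^{-k}$, as required.

We obtain, for every $H$, a $(1-2\delta)^{-1}$-embedding of $\mathbb B_H$ at the same scale $s$, sending the root to $o$. Since $X$ is proper, a diagonal subsequence converges pointwise to such an embedding of $\mathbb B$. As $\delta$ is arbitrary, $X$ is tree-universal. ∎

**Proof of Lemma 5.4.**

**Overview:** *We regard $\chi$ as a height function, and let the tree descend at almost the greatest possible rate. The affine action shows that any path between two branches must climb back almost to the height where they separated. Such a path is almost as long as the path through the tree.*

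The constants $C_1,C_2,C_3$ below depend only on the two actions and on the element $a$ fixed in Step 3.

*Step 1 – The Greatest Rate of Descent.* The function $\psi(r)=\max_{g\in G_r}\chi(g)$ is non-negative, non-decreasing, superadditive, and not identically zero. It is $O(r+1)$ because $G_r\subseteq S^{\lfloor r\rfloor+1}$. Thus
$$\theta:=\lim_{r\to\infty}\frac{\psi(r)}r=\sup_{r>0}\frac{\psi(r)}r\in(0,\infty).$$
Let $r>2D$. By (1), every element of $G_{k(r-2D)}$ is a product of $k$ elements of $G_r$. So $\psi(k(r-2D))\le k\psi(r)$. Dividing by $k$ and letting $k\to\infty$ gives the second of the inequalities
$$|\chi(g)|\le\theta|g|,\qquad\psi(r)\geq\theta(r-2D).\tag{6}$$
The first follows from $\psi(r)\le\theta r$, applied to $g$ and $g^{-1}$.

*Step 2 – Large Displacements Require a Climb and a Descent.* We claim that, for all $g\in G$ and $p\in E$,
$$\|g\cdot p-p\|\le C_1(1+\|p\|)(1+|g|)\exp\Big(\frac{\theta|g|+\chi(g)}2\Big).\tag{7}$$
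Apply (1) with $k=\lfloor|g|\rfloor+1$, so that each $s_i=g_{i-1}^{-1}g_i$ lies in $S$. Then
$$\|g\cdot p-p\|\le\sum_{i=1}^k\|g_i\cdot p-g_{i-1}\cdot p\|=\sum_{i=1}^ke^{\chi(g_{i-1})}\|s_i\cdot p-p\|.$$
Since $S$ is compact, $\|s_i\cdot p-p\|=O(1+\|p\|)$. By (6) and (1),
$$2\chi(g_i)-\chi(g)=\chi(g_i)-\chi(g_i^{-1}g)\le\theta\big(|g_i|+|g_i^{-1}g|\big)\le\theta(|g|+2D).$$
Substituting these two bounds proves (7).

*Step 3 – The Embedding.* Fix $a\in G$ that acts as translation by some $z\neq0$. Let $r\geq 2$ be so large that $r>2D$ and that $\tau=\psi(r)$ satisfies $e^{-\tau}\le1/3$. Since $G_r$ is symmetric, there is $h\in G_r$ with $\chi(h)=-\tau$.

The contraction $h$ has a fixed point $p\in E$, and $\|p\|\le\|p\|/3+\|h\cdot0\|$. By (6), $\theta|h|+\chi(h)\le2\theta D$. Applying (7) to $h$ and the point $0$ gives
$$\|p\|\le\tfrac32\,C_1e^{\theta D}(1+r).\tag{8}$$

Set $h_0=h$, $h_1=ah$ and $s=r+|a|$. For a word $u=u_1\cdots u_i$, define
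$$F(u)=h_{u_1}\cdots h_{u_i},\qquad f(u)=F(u)o.$$
Since $|h_0|,|h_1|\le s$, we have $d_X(f(u),f(v))\le s\,d_{\mathbb B}(u,v)$.

*Step 4 – The Lower Bound.* Let $u\neq v$, and put $g=F(u)^{-1}F(v)$, so that $d_X(f(u),f(v))=|g|$. Deleting the common prefix of $u$ and $v$ changes neither $g$ nor $k=d_{\mathbb B}(u,v)$. We may thus assume that there is no common prefix, and that the words have lengths $i$ and $j$ with $i+j=k$. Then $\chi(g)=(i-j)\tau$.

If one word is empty, (6) gives $|g|\geq k\tau/\theta\geq k(r-2D)$.

Otherwise the first letters differ. Let $A$ be the linear part of $h$. Since $h_{b}\cdot(p+x)=p+Ax+bz$ for $b\in\{0,1\}$, we have
$$F(u)\cdot p=p+\sum_{l=1}^iu_lA^{l-1}z.$$
Consequently
$$\|F(v)\cdot p-F(u)\cdot p\|\geq\|z\|\Big(1-\sum_{l\geq1}3^{-l}\Big)=\frac{\|z\|}2.$$
Applying $F(u)^{-1}$ gives $\|g\cdot p-p\|\geq e^{i\tau}\|z\|/2$. Compare this with (7), using (8) and $1+|g|\le 1+ks\le(1+s)^k$. We obtain
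$$e^{i\tau}\le C_2(1+s)^{k+1}\exp\Big(\frac{\theta|g|+(i-j)\tau}2\Big),$$
which rearranges to
$$\theta|g|\geq k\tau-2\log C_2-2(k+1)\log(1+s).$$

In both cases, (6) now yields $|g|\geq k(s-C_3\log s)$. The constant $C_3$ does not depend on $r$, $u$ or $v$. Hence, for any $\lambda>1$, the map $f$ is a $\lambda$-embedding at scale $s$ once $r$ is large enough. ∎

**Proof of Lemma 5.5.**

**Overview:** *For a Lie group, we take the first composition factor of the adjoint representation on which $G$ expands. We identify it with a family of subalgebras permuted by $G$. The discrete case follows from theorems of Groves and Tits.*

*Step 1 – Irreducible Representations Are Conformal.* Let $G$ be an amenable connected Lie group acting irreducibly on a finite-dimensional real vector space $W$. The image of $\mathfrak g$ in $\mathfrak{gl}(W)$ has a faithful irreducible representation, so it is reductive. Write it as $\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ central and $\mathfrak s$ semisimple.

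By (F3), $\mathfrak s$ is of compact type, so it generates a compact subgroup of $\mathrm{GL}(W)$. By Schur's lemma, the algebra generated by $\mathfrak z$ and the identity is a field, isomorphic to $\mathbb R$ or $\mathbb C$. Its group of units is the product of the positive scalars and a compact group, which commutes with the previous one.

The image of $G$ thus lies in the product of the positive scalars and a compact group. So, for a suitable inner product on $W$, each $g$ acts as $e^{\chi_W(g)}$ times an orthogonal map. Here $\chi_W:G\to\mathbb R$ is a continuous homomorphism.

*Step 2 – Splitting Off an Expanding Factor.* Assume also that $G$ has exponential growth. Take ideals $\mathfrak g=\mathfrak g_0\supset\dots\supset\mathfrak g_l=0$ whose successive quotients $W$ are irreducible under $\operatorname{Ad}(G)$. If every $\chi_W$ vanished, all eigenvalues of all the operators $\operatorname{ad}Y$ would be imaginary, contrary to (F1).

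Let $E=\mathfrak g_{i-1}/\mathfrak g_i$ be the first quotient with $\chi:=\chi_E\neq0$, and put $\mathfrak h=\mathfrak g/\mathfrak g_i$. Let $Y\in\mathfrak h$ be the image of an element of $\mathfrak g$ on which the differential of $\chi$ equals $1$. The eigenvalues of $\operatorname{ad}Y$ have real part $1$ on $E$ and real part $0$ on $\mathfrak h/E$.

Hence $\mathfrak h=E\oplus\mathfrak c$, where $\mathfrak c$ is the spectral subspace for the imaginary eigenvalues. Note that $Y\in\mathfrak c$. Since $\operatorname{ad}Y$ is a derivation, eigenvalues add under brackets. Therefore $\mathfrak c$ is a subalgebra and $[E,E]=0$.

*Step 3 – The Affine Action.* For $x\in E$ put
$$\mathfrak c_x=e^{\operatorname{ad}x}\mathfrak c=\{U+[x,U]:U\in\mathfrak c\}.$$
This is the graph of a linear map $\mathfrak c\to E$ whose value at $Y$ is $[x,Y]$. Since $\operatorname{ad}Y$ is invertible on $E$, the subspace $\mathfrak c_x$ determines $x$, and does so continuously.

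As $G$ is connected, its image in $\operatorname{Aut}(\mathfrak h)$ is generated by the maps $e^{\operatorname{ad}y}$ with $y\in E$ and $e^{\operatorname{ad}U}$ with $U\in\mathfrak c$. The former send $\mathfrak c_x$ to $\mathfrak c_{x+y}$. The latter send $\mathfrak c_x$ to $\mathfrak c_{x'}$, where $x'=e^{\operatorname{ad}U}x$.

So the formula $\operatorname{Ad}(g)\mathfrak c_x=\mathfrak c_{g\cdot x}$ defines a continuous affine action of $G$ on $E$. Its linear part is $\operatorname{Ad}(g)|_E$, and it includes all translations. By Step 1 it is dilating.

*Step 4 – Solvable Groups.* Let $G$ be finitely generated, virtually solvable, and of exponential growth. Then $G$ is not virtually nilpotent. By a theorem of Groves (1978; see Breuillard, 2007), some finite-index subgroup $\Gamma$ has a homomorphism to the affine group of a field, with image not virtually nilpotent. Since $\Gamma$ is finitely generated, we may take the field to be finitely generated.

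The image is non-abelian, so it contains a non-trivial commutator, which is a translation. Its group of multipliers is infinite, since otherwise the image would be virtually abelian. That group is finitely generated and abelian, so some multiplier $t$ has infinite order.

By Tits (1972, Lemma 4.1), a finitely generated field with an element $t$ of infinite multiplicative order embeds in a local field in which $|t|\neq1$. The affine action of $\Gamma$ on this local field is dilating. ∎

### 5.4 Proof of Theorem 4.5

**Proof of Theorem 4.5, part 1.**

**Overview:** *We find a ball with almost as many points as there are discrete paths leading from its centre. Two random paths that branch apart must then move away from each other. Otherwise the many possible endpoints of one would be confined to a ball too small to hold them.*

When $X$ is itself a tree, related branching arguments appear in Furstenberg and Weiss (2003). Here we must also keep the branches from approaching each other again.

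By Lemma 5.2, it is enough to embed $\mathbb B_H$ for each $H\geq1$. Fix an integer $m\geq3$ with $2(m+1)/(m-2)\le\lambda$, and put $J=Hm$.

*Step 1 – Counting Chains.* Let $Z$ be a maximal $1$-separated subset of $X$. Every point of $X$ is within distance $1$ of $Z$. Writing $B(x,r)$ for the closed ball, set
$$b(r)=\max_{x\in X}\#(Z\cap B(x,r)).$$
Then $b(r)\le\operatorname{pack}(r)\le\operatorname{pack}(1)\,b(r+1)$.

Let $z\in Z\cap B(x,kr)$, where $k\geq1$ is an integer. Cut a geodesic from $x$ to $z$ into $k$ equal parts, and move each cut point by at most $1$ into $Z$. This gives a *chain* $x=z_0,z_1,\dots,z_k=z$, with $z_1,\dots,z_k\in Z$ and
$$d_X(z_i,z_j)\le|i-j|\,r+2.\tag{9}$$
Each step of a chain has at most $b(r+2)$ possibilities, so
$$b(kr)\le b(r+2)^k.\tag{10}$$
For $r\geq1$, every point of $B(x,r+2)$ is within distance $3$ of $B(x,r-1)$, and so within distance $4$ of $Z\cap B(x,r)$. Hence
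$$b(r+2)\le b(4)\,b(r).\tag{11}$$

*Step 2 – Choosing the Scale.* We claim that there are arbitrarily large $r$ with
$$b(Jr)\geq b(r+2)^{J-1/2}.\tag{12}$$
Suppose not, and put $\ell(r)=\log b(r+2)$. By (11), for all large $r$,
$$\ell(Jr)\le(J-\tfrac12)\,\ell(r)+\log b(4).$$
Iterating, and using that $\ell$ is non-decreasing, gives $\ell(r)=O(r^a)$ with $a=\log(J-\frac12)/\log J<1$. This contradicts $\gamma(X)=1$.

Since $b$ is unbounded, we can fix an arbitrarily large $r\geq2$ that satisfies (12) and for which $K=b(r+2)$ exceeds $16^{H+1}$. Choose $o\in X$ such that $Z\cap B(o,Jr)$ has at least $K^{J-1/2}$ points. For each of these points, choose one chain of $J$ steps from $o$ to it. Let $\Omega$ be the set of chosen chains.

The chains in $\Omega$ have distinct endpoints, and $\#\Omega\geq K^{J-1/2}$. They have at most $K^j$ different prefixes of $j$ steps. For a prefix $p$, let $\Omega_p$ be the set of chains in $\Omega$ that begin with $p$.

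*Step 3 – A Random Embedding.* We assign to each vertex $u\in\mathbb B_H$ of depth $i$ a random prefix $p_u$ of $im$ steps. The root receives the prefix $(o)$. Given $p_u$, each child of $u$ independently draws a uniform chain from $\Omega_{p_u}$ and keeps its first $(i+1)m$ steps. Let $f(u)$ be the last point of $p_u$.

By (9), adjacent vertices have images at distance at most $mr+2\le(m+1)r$. By construction, $\Pr(p_w=p)=\#\Omega_p/\#\Omega$ for every vertex $w$ and every prefix $p$ of the appropriate length. Moreover, given $p_w=p$, the chain assigned to any fixed leaf below $w$ is uniform in $\Omega_p$.

*Step 4 – Branches Separate.* Let $u\neq v$ have lowest common ancestor $w$. Name them so that $k=d_{\mathbb B}(w,u)\geq d_{\mathbb B}(w,v)$. Then $k\geq1$ and $k\geq d_{\mathbb B}(u,v)/2$. Call the pair *bad* if
$$d_X(f(u),f(v))\le(km-2)r.$$

Let $j$ be the number of steps in $p_w$. Fix a leaf $u^*$ that equals $u$ or lies below it. If the pair is bad, (9) gives
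$$d_X(f(u^*),f(v))\le(J-j-km)r+2+(km-2)r\le(J-j-1)r.$$
Here $J-j-1\geq m-1\ge1$. By (10), the ball of this radius around $f(v)$ contains at most $K^{J-j-1}$ points of $Z$. It therefore contains the endpoints of at most that many chains of $\Omega$.

Given $p_w=p$, the chain $p_{u^*}$ is uniform in $\Omega_p$. It is also independent of $f(v)$, because $v$ either equals $w$ or lies in the other branch at $w$. Summing over the prefixes $p$ of $j$ steps gives
$$\Pr(\text{the pair is bad})\le\sum_p\frac{\#\Omega_p}{\#\Omega}\cdot\frac{K^{J-j-1}}{\#\Omega_p}\le\frac{K^j\,K^{J-j-1}}{K^{J-1/2}}=K^{-1/2}.$$

There are fewer than $4^{H+1}<K^{1/2}$ pairs, so in some outcome no pair is bad. In that outcome, since $km-2\geq k(m-2)$,
$$\frac{(m-2)r}2\,d_{\mathbb B}(u,v)\le d_X(f(u),f(v))\le(m+1)r\,d_{\mathbb B}(u,v)$$
for all $u,v\in\mathbb B_H$. Thus $f$ is a $\lambda$-embedding at scale $(m+1)r$. ∎

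The two remaining proofs use a theorem of Bourgain (1986): in any fixed uniformly convex Banach space, the least distortion of $\mathbb B_H$ tends to infinity with $H$.

**Proof of Theorem 4.5, part 2.** We use a tree that branches along a Cantor set of depths; compare Lee, Naor and Peres (2009). Fix an integer $q\geq3$. Let $\Sigma$ be the set of non-negative integers with no digit $q-1$ in base $q$. Let $X$ be the rooted tree in which a vertex has two children if its depth lies in $\Sigma$, and one child otherwise.

There are $2^{(q-1)^k}$ vertices of depth $q^k$. Hence $\gamma(X)\geq\log(q-1)/\log q$, which exceeds $a$ when $q$ is large. By Bourgain's theorem, it suffices to find a bi-Lipschitz embedding of $X$ into Hilbert space.

Cut $X$ at its branching vertices into descending segments, and assign mutually orthogonal unit vectors to the segments. Define $\Phi$ by sending the root to $0$ and traversing each segment at unit speed in its own direction. Then $\Phi$ is $1$-Lipschitz.

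Consider an interval of $l\geq2q$ consecutive integers, and choose $k\geq1$ with $2q^k\le l<2q^{k+1}$. The interval contains a block $[iq^k,(i+1)q^k)$. The last $q^{k-1}>l/(2q^2)$ integers of this block lie outside $\Sigma$.

It follows that every descending path of length $\rho$ spends length at least $\rho/(4q^2)$ in one segment. Indeed, if $\rho\geq4q$, the path contains at least $\rho/2\ge 2q$ whole edges, and the preceding paragraph applies to their depths. If $\rho<4q$, the path contains a piece of a single edge of length at least $\min\{1,\rho/2\}$, which is enough.

The path between $x,y\in X$ consists of two descending paths, and no segment meets both in positive length. The longer one has length at least $d_X(x,y)/2$. Therefore $\|\Phi(x)-\Phi(y)\|\geq d_X(x,y)/(8q^2)$. ∎

**Proof of Corollary 4.6.** Let $\Phi$ be a quasi-isometric embedding of $X$ into a uniformly convex space, with constant $A$. For each $H$, Theorem 4.5 gives a $3$-embedding $f$ of $\mathbb B_H$ into $X$ at a scale of at least $6A^2$.

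Distinct points in the image of $f$ are at distance at least $2A^2$. So $\Phi$ multiplies their distances by factors between $1/(2A)$ and $2A$. Hence $\operatorname{dist}(\Phi\circ f)\le12A^2$ for every $H$, which contradicts Bourgain's theorem. For the second assertion, take $X$ to be a Cayley graph of the group. ∎

## 6 Conclusion

Among homogeneous manifolds, exponential volume growth is exactly what allows a network to represent all latent trees almost isometrically. When it holds, the guarantees known for HNNs carry over: distortion arbitrarily close to $1$, a network size independent of the distortion, and a scale logarithmic in the degree. When it fails, no encoder avoids polynomial distortion. Without symmetry, exponential growth still gives distortion $2+\varepsilon$.

These results concern the existence of representations, and do not address training or numerical precision. We do not know whether the constant $2$ in Theorem 4.5 can be lowered, or whether every Cayley graph of exponential growth is tree-universal.
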